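# The Price of Secret Budgets: Optimal Client Selection in Federated Learning When Privacy Requirements Are Themselves Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased client selection improves differentially private federated learning (DPFL) by favoring clients with large privacy budgets. The server must know who those clients are, although a request for strong protection is itself sensitive. We ask how much of the gain survives when training must also be $\gamma$-differentially private in each client's *budget*. For smooth, strongly convex losses, we determine the number of clients needed to reach a target loss. The result covers every budget distribution on a finite menu and all fully interactive protocols. Under a mild condition on the model dimension, it is tight up to factors that depend only on the condition number. Secrecy replaces the quadratic mean of the budgets by their arithmetic mean, and it caps each useful budget at a level set by the non-IID degree. If budgets may be correlated with data, the smallest budget becomes a bottleneck. The upper bound is attained by DPFL-SCS (secret client selection), in which clients privately decide how often their messages carry signal.

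## I. Introduction

In DPFL, clients train a model with an untrusted parameter server (PS), and client $n$ protects its records with its own budget $\epsilon_n$. Ma *et al.* [1] showed that the PS should then select clients in a biased way. For IID data and otherwise identical clients, their rule selects client $n$ with probability proportional to $\epsilon_n^2$ under Gaussian noise and to $\epsilon_n$ under Laplace noise. Later selection rules [2] and minimax results for heterogeneous budgets [3], [4] also treat budgets as public.

However, budgets are sensitive [5]. A patient who demands unusually strong protection has already disclosed something. Ma *et al.* note that clients may refuse to report their budgets, and suggest that the PS run a survey and infer individual budgets from the training history. That inference is what such a client wanted to prevent. We therefore ask: **how much of the power of bias remains if the PS must not learn whose budget is large?**

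If each budget is protected at its own level, a folklore argument forces everyone down to about the strictest level [6]. We protect budgets at a separate level $\gamma$ and determine the trade-off. Our contributions are as follows.

- We prove a lower bound for all fully interactive protocols, in terms of the budget distribution, $\gamma$, the non-IID degree and the dimension. It covers budgets independent of the data and budgets arbitrarily correlated with the data.
- We design DPFL-SCS, which matches both bounds without logarithmic loss.
- We derive a square-root law. For $\gamma\le1$, fewer than order $\sqrt{dN}/\gamma$ generous clients among $N$ cannot improve the privacy error in dimension $d$. With public budgets, one can suffice.

Sec. II defines the problem and Sec. III states the bounds. Sec. IV gives the algorithm, Sec. V evaluates the rates, and Sec. VI discusses earlier work. Sec. VII concludes. The main proofs are in the appendices.

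## II. Preliminary and Problem Statement

### A. Preliminary of Differential Privacy

We use the standard accounting for Gaussian noise. Let $\mathsf D_\lambda$ be the Rényi divergence of order $\lambda$.

**Definition 1** ([8]). A mechanism is *$\epsilon$-private*, or $\epsilon^2/2$-zCDP, if its output laws on datasets differing in one record satisfy $\mathsf D_\lambda\le\lambda\epsilon^2/2$ for all $\lambda>1$.

We need four facts from [8].

- Adding Gaussian noise of standard deviation $\Delta/\epsilon$ to a query of $\ell_2$-sensitivity $\Delta$ is $\epsilon$-private.
- Under adaptive composition, the values $\epsilon^2$ add.
- Datasets differing in $k$ records give $\mathsf D_\lambda\le\lambda k^2\epsilon^2/2$. Hence $\mathsf{KL}\le k^2\epsilon^2/2$ and $\chi^2\le e^{k^2\epsilon^2}-1$.
- A common Rényi bound on several pairs of laws survives mixing with common weights.

### B. Problem Statement

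There are $N$ clients. Client $n$ has a budget $\epsilon_n$ from a finite menu $\mathcal E\subset[0,1]$ and a dataset $\mathcal D_n$ of $D$ records. The pairs $(\epsilon_n,\mathcal D_n)$ are drawn independently from an unknown population. The PS knows the marginal law $\nu$ of the budgets, as it would after the survey suggested in [1].

For a public loss $f$, let $F_n(w)=\frac1D\sum_{\xi\in\mathcal D_n}f(w,\xi)$. The goal is to minimize $F=\mathbb EF_n$, whose minimizer over $\mathbb R^d$ is $w^*$.

**Assumption 1.** Each $f(\cdot,\xi)$ is $\mu$-strongly convex and $L$-smooth. Its gradient has norm at most $\Xi$ on a known closed convex set $\mathcal W\ni w^*$.

We rescale so that $\mu=\Xi=1$. Losses are then measured in units of $\Xi^2/\mu$, the condition number is $L$, and $\mathcal W$ has diameter at most 2.

**Assumption 2.** The non-IID degree $\Gamma_n=F_n(w^*)-\min F_n$ is almost surely at most $\zeta^2$, for a known $\zeta\in[1/D,1]$.

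Here $1/D$ is the order of one record's effect on a gradient, and $\zeta=1$ imposes no restriction. Smoothness gives $\|\nabla F_n(w^*)\|\le\sqrt{2L}\,\zeta$.

**An Illustrative Example.** Suppose 1% of the clients have a budget 100 times that of the others. Weighting by $\epsilon_n^2$ makes the noise variance inversely proportional to $\mathbb E\epsilon^2$, a 101-fold gain over treating everyone as strict. But each generous client is then selected $10^4$ times as often as a strict one, so the schedule identifies it. We will see that under secrecy the relevant quantity is at best $(\mathbb E\epsilon)^2$, which here is only about 4 times the strict value.

**Formal Problem Definition.** A protocol has finitely many steps. In each, the PS uses the transcript to choose a client and a query. The client replies using the transcript, its own budget and data, and private coins. There is no limit on message size or on how often a client is chosen.

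**Definition 2.** A protocol is *admissible* if, for every $n$ and all inputs of the other clients:

1. *(Data privacy)* The transcript is $\epsilon_n$-private in $\mathcal D_n$.
2. *(Budget secrecy)* Replacing $\epsilon_n$ by another value in $\mathcal E$, with $\mathcal D_n$ fixed, changes the probability of any set of transcripts by a factor of at most $e^\gamma$.

Let $\mathcal R_{\rm ind}(N)$ be the minimax value of $\mathbb EF(\hat w)-F(w^*)$ over admissible protocols, for the worst $(f,\mathcal W)$, when $\epsilon_n$ is independent of $\mathcal D_n$. Let $\mathcal R_{\rm cor}(N)$ be the same value when any dependence is allowed. The constants $c,C>0$, and those hidden in $\asymp$, depend only on $L$.

## III. Convergence Analysis with Secret Budgets

### A. The Information of One Client

Order the population from generous to strict by a *rank* $u\in[0,1)$. Let $m(u)$ be the nonincreasing, right-continuous step function that has the law of $D\epsilon_n$ when $u$ is uniform. Put
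$$m_0=D\min\mathcal E,\qquad \bar\gamma=\min\{\gamma,1\},\qquad H=\max\{0,\lfloor\gamma/\ln2\rfloor-3\}.$$
Then $2^H\le e^\gamma\le2^{H+4}$.

Split the ranks into *tiers* $U_0=[0,2^{-H})$ and $U_j=[2^{j-1-H},2^{j-H})$ for $1\le j\le H$. Let $\pi_j=|U_j|$. For a function $a$ on $[0,1)$, let $\bar a_j$ be the average of $|a|$ on $U_j$, and define the norm
$$\|a\|_\gamma^2=\sum_{j=0}^H\pi_j\bar a_j^{\,2}.$$
This is the $L^1$ norm when $H=0$, and it becomes comparable to the $L^2$ norm of a given nonincreasing step function as $\gamma$ grows. Define the *cap* by $g(u)=g_j=\bar\gamma\sqrt{j+1}$ on $U_j$, and set
$$I_0(s)=\|\min\{sm,g\}\|_\gamma^2,\qquad I(s)=I_0(s)+s^2m_0^2.\tag{1}$$
The function $I(s)$ measures how much one client can reveal about a shift of size $s$ in its local optimum. It is nondecreasing, and $I(s)/s^2$ is nonincreasing.

### B. Optimal Convergence Rate

For a target loss $r^2$ with $0<r\le1$, put $\rho=\max\{r,\zeta\}$ and
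$$A=\sup_{\rho\le s\le1}\frac{\log_2(2s/\rho)}{I(s)}.$$
Define
$$N_{\rm ind}(r)=\underbrace{dA}_{\text{Localization}}+\underbrace{\frac{\rho^2}{r^2}\Big(1+\frac d{I(\rho)}\Big)}_{\text{Averaging}},\qquad N_{\rm cor}(r)=N_{\rm ind}(r)+\underbrace{\frac{d\,V(r/\zeta)}{r^2}}_{\text{Correlation}},\tag{2}$$
where $V(\delta)=0$ for $\delta>1/2$, and otherwise
$$V(\delta)=\int_0^{1-\delta}\frac{du}{m(u)^2}+\frac{e^{-\gamma}}{m(1-\delta)^2}.$$
We read $1/0$ as $\infty$. Below, $\bullet$ stands for either ind or cor.

**Theorem 1** (Lower bound). If $1\le N\le cN_\bullet(r)$, then $\mathcal R_\bullet(N)\ge cr^2$.

**Theorem 2** (Upper bound). Let $\gamma\le d$. If
$$N\ge C\big[N_\bullet(r)+(1+\gamma)\ln(2/r)\,A\big],$$
then DPFL-SCS is admissible and has expected excess loss at most $Cr^2$.

When $d\ge(1+\gamma)\ln(2/r)$, the extra term is absorbed by $dA$, so the two theorems match. The proofs are in Appendices A and C. The formulas show three effects of secrecy.

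- **Pooling.** The PS cannot single out a group rarer than about $e^{-\gamma}$. Budgets in the top tier are averaged before they are squared.
- **A non-IID cap.** At scale $\zeta$, a budget above both $g(u)/(D\zeta)$ and $\min\mathcal E$ brings no further gain. If $\zeta m_0\ge g_H$, then $I(s)\asymp s^2m_0^2$ for all $s\ge\zeta$, and treating everyone as the strictest client is optimal.
- **Cover noise.** Under correlation, only an $O(r/\zeta)$ fraction of strict clients can be ignored. The others must imitate the noise of the strictest retained client with probability about $e^{-\gamma}$, which gives the second term of $V$.

## IV. Optimizing Client Selection

### A. Hidden Participation

For $\|x\|\le1$ and $0\le b\le1/4$, let
$$\phi(y,x)=e^{(\|x\|^2-1)/2}\sin\langle y,x\rangle.$$
To produce a *sample*, draw $G\sim\mathcal N(0,\mathbb I_d)$. Output $G$ with probability $(1+b\phi(G,x))/2$, and $-G$ otherwise. The sample has density $1+b\phi(y,x)$ relative to the standard Gaussian.

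Equivalently, the client sends a sample with parameter $1/4$ with probability $4b$, and pure noise otherwise. Thus $4b$ is a selection probability known only to the client. The sign-flipping idea comes from [9]. The smooth modulation lets us also exploit the small sensitivity of $x$ to one record.

A *report* at $w\in\mathcal W$ has a label $j$, a strength $a\le g_j$ and a radius $s$. The client projects $\nabla F_n(w)/s$ onto the unit ball to obtain $x$. It draws $j+1$ independent samples $Y_i$ with $b=a/(K\sqrt{j+1})$ and sends
$$Y=K\sqrt{e/(j+1)}\,\sum_iY_i .$$

**Lemma 1.** For a suitable absolute constant $K\ge4$, a report is $a/(Ds)$-private. Its mean is $ax$, and $Y-ax$ is sub-Gaussian with an absolute variance proxy.

Each client chooses its label once, by a form of randomized response [10]. It privately draws a uniform rank from $\{u:m(u)=D\epsilon_n\}$ and tosses a fair coin.

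- On heads it is *active*, and announces the tier of its rank.
- On tails it is a *decoy*. It announces a label drawn from $\pi$ and always uses strength 0.

A client whose budget has $\nu$-probability zero is always a decoy.

**Lemma 2.** Suppose that every client announces each label $j$ with probability at least $\pi_j/2$, and that its strengths then sum to at most $g_j$. Then budget secrecy holds.

Both lemmas are proved in Appendix B.

A *profile* is a function $0\le a\le g$. Under profile $a$, an active client uses strength $a(u)$, and the PS multiplies a report with label $j$ by $sh_j$, where $h_j=2\bar a_j/\|a\|_\gamma^2$. If $\|\nabla F_n(w)\|\le s$, the weighted report has conditional mean $\omega_n\nabla F_n(w)$, where $\omega_n=h_ja(u)\mathbf 1\{\text{active}\}$. Labels have law $\pi$, so
$$\mathbb E\omega_n=1,\qquad \mathbb Eh_j^2=4/\|a\|_\gamma^2.\tag{3}$$

### B. Solution

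DPFL-SCS uses three disjoint groups of $N'=\lfloor N/3\rfloor$ clients, one per stage.

**Stage 1 (common noise).** Let $s_+=\min\{1,(2A)^{-1/2}/m_0\}$. If $s_+=1$, start anywhere in $\mathcal W$. Otherwise use output perturbation [11]: each client sends $\arg\min_{\mathcal W}F_n+\mathcal N(0,4m_0^{-2}\mathbb I_d)$. The PS projects the average onto $\mathcal W$.

**Stage 2 (localization).** For $k\ge1$ with $2^{2^k}\rho\le s_+$, put $\alpha_k=\min\{2^{2^k-k}\rho m,\,g\}$ and define profiles recursively by
$$a_k=\theta_k\Big(\alpha_k-\sum_{l<k}a_l\Big),\qquad \theta_k\in[0,1]\text{ chosen so that }\|a_k\|_\gamma^2=\frac{2^k}{64A}.\tag{4}$$
Go through the integers $i$ with $12L\le2^i\le s_+/\rho$ in decreasing order. For each, take $M=\lceil8L\rceil$ gradient steps of size $1/(2L)$, projected onto $\mathcal W$. Use radius $6L2^i\rho$ and profile $a_k$, where $k=\lfloor\log_2i\rfloor$.

Each step averages the weighted reports of $B_k=\lfloor N'/(2^kM)\rfloor$ clients. The batches are fixed in advance, and those with the same $k$ are disjoint.

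**Stage 3 (averaging).** Let $\mathcal B$ be the part of $\mathcal W$ within distance $48L\rho$ of the current model. Run projected SGD on $\mathcal B$ with step size $1/t$ and one fresh client per step. Reports use radius $100L^2\rho$. With $\delta=r/\zeta$, use the first rule that applies.

- **(a)** If $\rho^2m_0^2\ge I_0(\rho)$, clients send $\nabla F_n(w)+\mathcal N(0,4m_0^{-2}\mathbb I_d)$.
- **(b)** In the independent model, or if $\delta>1/2$, use the profile $\min\{\rho m,g\}$.
- **(c)** Otherwise, clients with $u\ge1-\delta$ are always decoys. The others choose labels using the reversed rank $u'=1-u/(1-\delta)$. Let $\sigma_j$ be the largest value of $1/m(u)$ with $u'\in U_j$. Active clients with label $j$ use strength $\beta_j=\min\{\rho/\sigma_j,g_j\}$, and the PS uses $h_j=2/((1-\delta)\beta_j)$.

### C. Discussion

**The Optimal Bias.** For $\gamma\le1$, rule (b) makes the hidden selection probability proportional to $\min\{\epsilon_n,\gamma/(D\rho)\}$. Below the cap, this is the rule that [1] derives for Laplace noise, although our accounting is Gaussian.

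**Overhead.** Each client sends at most one label and $O(1+\log\log(4/\rho))$ vectors. Reusing clients across the values of $k$ in (4) is what avoids a logarithmic loss.

**Scope.** We assume equal dataset sizes and known $\nu$ and $\zeta$. We do not optimize the dependence on $L$ or treat pure differential privacy for the records.

## V. Performance Evaluation

We evaluate the rates analytically.

### A. Large Populations

**Corollary 1.** Let $\gamma\le d$, and let $\epsilon_{\min}>0$ be the smallest budget in the support of $\nu$. For all sufficiently large $N$,
$$\mathcal R_{\rm ind}\asymp\frac{\zeta^2}N\Big(1+\frac d{I(\zeta)}\Big),\qquad \mathcal R_{\rm cor}\asymp\mathcal R_{\rm ind}+\frac d{ND^2}\Big(\mathbb E\epsilon^{-2}+\frac{e^{-\gamma}}{\epsilon_{\min}^2}\Big).$$

*Proof.* For $r\le\zeta$, the value $A$ does not depend on $r$. As $r\to0$, $V(r/\zeta)$ converges and the terms of order $r^{-2}$ dominate in both theorems. ∎

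Suppose that the cap is inactive, meaning $D\zeta\epsilon\le\bar\gamma$ on the support of $\nu$. Then both risks have order $d/(ND^2\epsilon_{\rm eff}^2)$. The table gives $\epsilon_{\rm eff}$, where $\nu_{\min}$ is the smallest positive mass of $\nu$.

| | $\gamma\le1$ | $\ln(1/\nu_{\min})\le\gamma\le d$ |
|---|---|---|
| Independent budgets | $\mathbb E\epsilon$ | $(\mathbb E\epsilon^2)^{1/2}$ |
| Correlated budgets | $\epsilon_{\min}$ | $(\mathbb E\epsilon^{-2})^{-1/2}$ |

The top right entry follows from (6) below and the fact that $m=m(0)$ on at least $1/16$ of $U_0$.

The right column is also optimal for public budgets. Indeed, without secrecy, convexity proves Lemma 4 with $s^2\mathbb Em^2$ in place of $I(s)$, and part 3(a) of Appendix A never uses secrecy.

### B. A Generous Minority

**Corollary 2.** Let $\gamma\le1$ and $\mathcal E=\{\epsilon_0,\epsilon_1\}$, where the larger budget $\epsilon_1$ has probability $\alpha$.

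1. If $\alpha N\le c\sqrt{dN}/\gamma$, then $\mathcal R_{\rm ind}\ge c\min\{1,d/(ND^2\epsilon_0^2)\}$, whatever $\epsilon_1$ is.
2. Let $r=\max\{\zeta,\gamma/(D\epsilon_1)\}\le1$ and $d\ge\ln(2/r)$. If $\alpha N\ge C\sqrt{dN\ln(2/r)}/\gamma$, then $\mathcal R_{\rm ind}\le Cr^2$, whatever $\epsilon_0$ is.

*Proof.* For the first claim, apply Theorem 1 with $N_{\rm ind}(r)\ge d/I(r)$ and $I(r)\le3r^2m_0^2+2\alpha^2\gamma^2$. For the second, apply Theorem 2 with $I(s)\ge\alpha^2\gamma^2$ for $s\ge r$. ∎

With public budgets, output perturbation by a single generous client already gives loss $O(\zeta^2+d/(D\epsilon_1)^2)$.

## VI. Related Work

### A. Heterogeneous Privacy and Sensitive Budgets

The selection rules of [1], [2] and the minimax bounds of [3], [4] use public budgets. Ghosh and Roth [5] showed that privacy preferences can leak data. Alaggan *et al.* [12] proved that their heterogeneous mechanism also protects the privacy weights, an early form of our secrecy condition. Chaudhuri and Courtade [13] handle correlated budgets and data with a trusted curator. Ding *et al.* [14] conceal a budget among public copies, and IntraShuffler [15] limits budget-related leakage through a trusted shuffler. To our knowledge, no earlier work determines the optimal loss in DPFL when budgets are hidden from an untrusted server.

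### B. Locally Private Estimation

The closest result is due to Pla, Richard and Vono [7], who study user-level local privacy with hidden *sample sizes*. Their rate contains the square of a truncated mean, analogous to (1) with $H=0$. Their algorithm, like that of [16], localizes before averaging, and it attenuates the signal of weak users. We use both ideas.

Their bounds concern a scalar mean, sequential interaction, a privacy level below one, and sample sizes independent of the data law. The bounds match asymptotically up to logarithms. Our problem has two separate privacy constraints, and our bounds match for finite populations, general strongly convex losses, full interaction, large $\gamma$ and correlated budgets.

Part 2 of Appendix A follows the Assouad-type arguments for interactive protocols in [17], [18]. The main new ingredients are Lemmas 3 and 4 and the allocation (4).

## VII. Conclusion

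Part of the power of bias survives when budgets are secret, and clients can obtain it by selecting themselves. The function $I(s)$ determines how much survives, and $V$ gives the further cost of correlation between budgets and data. It remains open whether the same rates can be reached without knowing the budget distribution.

## Appendix A. Proof of Theorem 1

### Reduction to one client

Each argument below uses finitely many inputs, so the transcript laws have densities with respect to a common measure. Definition 2 makes them mutually absolutely continuous.

Grouping messages by sender writes the density as a product with one factor per client, and that factor depends only on the transcript and the client's input. This form persists when independent inputs are averaged out.

Let $\Pi,\Pi'$ be the transcript laws under populations $P,P'$. Let $\Pi^n$ be the law when client $n$ is drawn from $P'$ and all others from $P$. The product form gives $d\Pi/d\Pi'=\prod_nd\Pi/d\Pi^n$, so
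$$\mathsf{KL}(\Pi\|\Pi')=\sum_n\mathsf{KL}(\Pi\|\Pi^n).\tag{5}$$
Averaging over the other clients preserves both conditions of Definition 2. It therefore suffices to study one client.

### Two information bounds

Write $\mathsf J(p,p')=\int(p-p')\ln(p/p')$. For probability densities, this is the sum of the two KL divergences. Its integrand is jointly convex and homogeneous of degree one, hence subadditive.

For a nonincreasing $a\ge0$, we have $a\le\bar a_{j-1}$ on $U_j$, and $\pi_j\le2\pi_{j-1}$. Thus
$$\int_{[0,1)\setminus U_0}a^2\le2\|a\|_\gamma^2.\tag{6}$$

**Lemma 3.** Let $S\subset[0,1)$ have measure at least $1/2$. Let $q_u,q'_u$ be densities with $q_u\le e^\gamma q_v$ and $q'_u\le e^\gamma q'_v$ for all $u,v\in S$. Suppose $\mathsf J(q_u,q_u')\le a(u)^2$ on $S$, where $a\ge0$ is bounded and nonincreasing on $[0,1)$. Then
$$\mathsf J\Big(\int_Sq_u\,du,\int_Sq'_u\,du\Big)\le C\|a\|_\gamma^2.$$

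*Proof.* Call the two mixtures $x,x'$, and put $\ell=\ln(x/x')$. We use the logarithmic mean
$$\Lambda(p,p')=\frac{p-p'}{\ln(p/p')}=\int_0^1p^tp'^{\,1-t}dt.$$
Let $J=\mathsf J(x,x')=\int\ell^2\Lambda(x,x')$, which is finite by convexity. Put $\beta(u)^2=\int\ell^2\Lambda(q_u,q_u')$.

Cauchy–Schwarz with weight $\Lambda(q_u,q_u')$ gives $\int\ell\,(q_u-q_u')\le a(u)\beta(u)$. Hölder's inequality gives $\int_S\Lambda(q_u,q_u')\,du\le\Lambda(x,x')$, so $\int_S\beta^2\le J$. Since $q_u\le2e^\gamma x$ and $q'_u\le2e^\gamma x'$, we also have $\beta^2\le2e^\gamma J$. Therefore
$$J\le\int_Sa\beta\le\sqrt J\,\Big[\sqrt{2e^\gamma}\int_{U_0}a+\Big(\int_{[0,1)\setminus U_0}a^2\Big)^{1/2}\Big].$$
Now use $e^\gamma\le16/\pi_0$ and (6). ∎

**Lemma 4.** Fix two datasets differing in at most $sD$ records. Let $q_u,q_u'$ be the corresponding transcript densities when the client has budget $m(u)/D$. Their averages over $u$ satisfy $\mathsf J(\bar q,\bar q')\le CI(s)$.

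*Proof.* **Step 1: change of measure.** Suppose $p,p'$ have Rényi divergences at most $\lambda t^2/2$ in both directions, for all $\lambda>1$. With $\ell=\ln(p/p')$, this gives $\int pe^{\theta|\ell|}\le2e^{\theta(\theta+1)t^2/2}$ for $\theta>0$. For any density $\tilde p\le e^\gamma p$, Jensen's inequality with $\theta=\sqrt{1+\gamma}/t$ yields
$$\int\tilde p\,|\ell|\le t^2/2+2t\sqrt{1+\gamma}.\tag{7}$$
The case $t=0$ is trivial. By symmetry, (7) also holds when $\tilde p\le e^\gamma p'$.

**Step 2: a bound for each budget.** Let $q_*,q_*'$ correspond to the budget $\min\mathcal E$. By secrecy, the log-likelihood ratios satisfy $|\ell_u|\le|\ell_*|+2\gamma$. We claim that
$$\mathsf J(q_u,q_u')\le C(g_H^2+s^2m_0^2).\tag{8}$$
For $\gamma\ge1$, bound the left side by $\int(q_u+q_u')(|\ell_*|+2\gamma)$. Then apply (7) with $t=sm_0$, and use $g_H^2\asymp1+\gamma$.

For $\gamma<1$, write the integrand as $(q_u+q_u')\psi(\ell_u)$, where $\psi(\ell)=\ell\tanh(\ell/2)\asymp\min\{\ell^2,|\ell|\}$. We have $\psi(\ell_u)\le C(\psi(\ell_*)+\gamma^2)$ and $q_u+q'_u\le e(q_*+q_*')$. Since $\mathsf J(q_*,q_*')\le s^2m_0^2$, (8) follows.

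Group privacy also gives $\mathsf J(q_u,q_u')\le s^2m(u)^2$. If $H=0$, Lemma 3 with $a=C(\min\{sm,g\}+sm_0)$ finishes the proof.

**Step 3: the capped ranks.** Now let $H\ge1$, so $\bar\gamma=1$. The set $\{u:sm(u)\ge g(u)\}$ is an interval $[0,v)$. If $v\ge1/2$, it contains $U_{H-1}$. Then $I_0(s)\ge H/4$, and (8) with convexity suffices.

Assume $v<1/2$, and put $\kappa=g(v)^2v\min\{1,2^Hv\}$. If $v\in U_0$, then $\kappa=2^Hv^2\le I_0(s)$. If $v\in U_j$ with $j\ge1$, then $U_{j-1}\subset[0,v)$ and $\pi_{j-1}\ge v/4$, so $I_0(s)\ge jv/4\ge\kappa/8$. In both cases,
$$\kappa\le8I_0(s),\qquad\|g(v)\mathbf 1_{[0,v)}\|_\gamma^2\le\kappa,\qquad v\ln(1+4ve^\gamma)\le C\kappa.\tag{9}$$
Also $t:=sm(1/2)<g_H$, so the tier $U_{H-1}$ gives $t^2\le8I_0(s)$.

**Step 4: splitting the mixture.** Define
$$x=\int_v^1q_u\,du,\qquad y=\int_0^vq_u\,du,\qquad p=2\int_{1/2}^1q_u\,du,$$
and their primed versions. Apply Lemma 3 on $[v,1)$ with
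$$a=\min\{sm,sm(v)\}\le\min\{sm,g\}+g(v)\mathbf 1_{[0,v)}.$$
By (9), this gives $\mathsf J(x,x')\le CI_0(s)$.

Let $z=\frac12\min\{x,x'\}\ge\frac14\min\{p,p'\}$. By subadditivity,
$$\mathsf J(\bar q,\bar q')\le\mathsf J(x-z,x'-z)+\mathsf J(z+y,z+y').$$
Subtracting $z$ changes a ratio $R\ge1$ into $2R-1\le R^2$. Hence the first term is at most $2\mathsf J(x,x')$.

For the second term, secrecy gives $y\le ve^\gamma p$ and $y'\le ve^\gamma p'$. With $\ell=\ln(p/p')$, we get $\max\{y,y'\}/z\le4ve^{\gamma+|\ell|}$. The pair $p,p'$ satisfies the hypothesis of Step 1 with $t=sm(1/2)$. So the second term is at most
$$\int(y+y')\big[\ln(1+4ve^\gamma)+|\ell|\big]\le2v\ln(1+4ve^\gamma)+C\big(t^2+v^2(1+\gamma)\big).$$
Concavity gives $v(1+\gamma)\le v\ln(1+4e^\gamma)\le\ln(1+4ve^\gamma)$. Step 3 now bounds every term by $CI_0(s)$. ∎

### Hard populations

Take $f(w,\xi)=\frac12\|w-\xi\|^2$, with $\mathcal W$ and the record domain equal to the ball of radius $1/2$. The excess loss is $\frac12\|\hat w-w^*\|^2$.

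For $s\in[\zeta,1]$ and $\|z\|\le1$, let $\mathcal D(z)$ contain $k=\lfloor sD\rfloor$ copies of $z/2$ and $D-k$ zeros. Its mean is $s'z$, where $s'=k/(2D)\in[s/4,s/2]$.

We use Fano's inequality in the following form. If $Q\ge8$ laws each have KL divergence at most $\frac16\ln Q$ from a common law, then every test among them has average error at least $1/2$.

It suffices to treat each term of (2) separately.

**1. Localization.** Fix $s\in[\rho,1]$ and give every client $\mathcal D(z)$, so that $\Gamma_n=0$. Let $z$ range over a $\rho/(8s)$-separated subset of the unit ball with at least $(8s/\rho)^d$ points. The optima are then $\rho/32$-separated.

By (5) and Lemma 4, $\mathsf{KL}(\Pi_z\|\Pi_0)\le CNI(s)$. Fano's inequality gives loss at least $c\rho^2$ whenever $N\le cd\log_2(2s/\rho)/I(s)$.

**2. Averaging.** If $r\ge\zeta$, this term is at most $1+dA$ and is already covered. Otherwise take $s=\zeta$ and $\tau=r/(2\zeta)$.

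For $\vartheta\in\{\pm1\}^d$, each client draws $Z\in\{\pm1\}^d$ with independent coordinates and mean $\tau\vartheta$, independently of its budget. It holds $\mathcal D(Z/\sqrt d)$. Then $\Gamma_n\le\zeta^2$ and $w^*=s'\tau\vartheta/\sqrt d$.

Let $T$ be the transcript. Flipping $\vartheta_i$ for client $n$ alone multiplies its density by
$$1+\Delta_i=\mathbb E\Big[\frac{1-\tau\vartheta_iZ_i}{1+\tau\vartheta_iZ_i}\,\Big|\,T\Big]=1-\frac{2\tau\vartheta_i}{1-\tau^2}\big(\mathbb E[Z_i|T]-\mathbb EZ_i\big)\ge\frac13,$$
where $Z$ is that client's vector. The resulting KL divergence is at most $3\mathbb E\Delta_i^2$. By Pinsker's inequality, this is at most $54\tau^2\,\mathsf{MI}(Z_i;T)$, where $\mathsf{MI}$ is mutual information.

Independence of the coordinates and Lemma 4, with reference dataset $\mathcal D(0)$, give
$$\sum_i\mathsf{MI}(Z_i;T)\le\mathsf{MI}(Z;T)\le C\min\{d,I(\zeta)\}.$$
By (5), the divergence caused by flipping $\vartheta_i$ for all clients, averaged over $i$, is at most $CN\tau^2\min\{1,I(\zeta)/d\}$. This is at most $1/2$ when $N\le c\tau^{-2}(1+d/I(\zeta))$. The average total variation distance is then at most $1/2$, and Assouad's lemma gives loss at least $c(s'\tau)^2\ge cr^2$.

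**3. Correlation.** Let $\delta=r/\zeta\le1/2$ and $s=\zeta$. Choose a function $\tau:[0,1)\to[0,1]$ with $\int\tau\ge\delta$. A client of rank $u$ holds $k\tau(u)$ copies of $z/2$, rounded without bias to an adjacent integer, and zeros otherwise. Then $\Gamma_n\le\zeta^2$ and $w^*=s'z\int\tau$.

A $1/8$-separated set of at least $8^d$ vectors $z$ gives $r/32$-separated optima. By (5) and Fano's inequality, the loss is at least $cr^2$ once $N\,\mathsf{KL}(\bar q\|\bar q')\le cd$ for every client. Here primes refer to all-zero data. Write $V_1,V_2$ for the two terms of $V(\delta)$.

*(a) The term $V_1$.* If $V_1=\infty$, then $m(1-\delta)=0$ and (b) applies. Otherwise take $\tau=\min\{1,\delta/(V_1m^2)\}$. This function is nondecreasing, so either it equals 1 on $[1-\delta,1)$ or it is untruncated on $[0,1-\delta)$. Hence $\delta\le\int\tau\le2\delta$.

We have $\mathsf{KL}(q_u\|q'_u)\le2(k\tau\epsilon)^2$, where $\epsilon=m(u)/D$. For $k\tau\ge1$, this is group privacy for at most $2k\tau$ records. For $k\tau<1$, it follows from $\chi^2\le(k\tau)^2(e^{\epsilon^2}-1)$. By convexity,
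$$\mathsf{KL}(\bar q\|\bar q')\le2\zeta^2\int\tau^2m^2\le\frac{2\zeta^2\delta}{V_1}\int\tau\le\frac{4r^2}{V_1}.$$

*(b) The term $V_2$.* Let $t=\zeta m(1-\delta)$. If $t>1$, then $I(\zeta)\le g_H^2+t^2\le2e^\gamma t^2$. Thus $V_2\le2\zeta^2/I(\zeta)$, and part 2 covers this term.

If $t\le1$, take $\tau=\mathbf 1_{[1-\delta,1)}$. Secrecy gives $\bar q'\ge e^{-\gamma}q'_u$. By Cauchy–Schwarz,
$$\mathsf{KL}(\bar q\|\bar q')\le\chi^2(\bar q\|\bar q')\le\delta e^\gamma\int_{1-\delta}^1\chi^2(q_u\|q_u')\,du\le2\delta^2e^\gamma t^2=\frac{2r^2}{V_2}.$$
This proves Theorem 1. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $\mathbb E[G\sin\langle G,x\rangle]=xe^{-\|x\|^2/2}$, a sample has mean $bx/\sqrt e$. Hence $\mathbb EY=ax$. Each sample is a standard Gaussian vector up to sign, so it is sub-Gaussian. Centering and taking the normalized independent sum preserve this.

For privacy, let $\ell$ be the log-likelihood ratio of one sample under $x$ and $x'$. On the unit ball,
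$$|\phi(y,x)-\phi(y,x')|\le|\langle y,x-x'\rangle|+\|x-x'\|.$$
Thus $|\ell|\le tW$, where $t=2b\|x-x'\|\le1$ and $W$ has the law of $1+|\mathcal N(0,1)|$. Take expectations under $x'$, so that $\mathbb Ee^\ell=1$.

If $\lambda t\le2$, use the inequality
$$e^{\lambda\ell}-1-\lambda(e^\ell-1)\le\tfrac12\lambda(\lambda-1)\ell^2e^{\lambda|\ell|},$$
which follows by integrating the derivative of the left side. It gives $\mathbb Ee^{\lambda\ell}\le1+C\lambda(\lambda-1)t^2$. If $\lambda t>2$, then $\lambda>2$ and
$$\mathbb Ee^{\lambda\ell}\le2e^{\lambda t+\lambda^2t^2/2}\le e^{4\lambda(\lambda-1)t^2}.$$
In both cases $\mathsf D_\lambda\le C_0\lambda b^2\|x-x'\|^2$, with $C_0$ absolute.

One record moves $x$ by at most $2/(Ds)$. Composing the $j+1$ samples gives $\mathsf D_\lambda\le4C_0\lambda a^2/(KDs)^2$. Take $K^2\ge8C_0$. ∎

*Proof of Lemma 2.* We may reveal the individual samples. Given label $j$, their parameters $b$ sum to at most $\beta=\bar\gamma(j+1)/4$. For a fixed transcript, the product of the factors $1+b\phi$ therefore lies in $[e^{-4\beta/3},e^\beta]$, whatever the budget and private coins are. Two such products differ by a factor of at most $e^{7\beta/3}\le2^{\bar\gamma(j+1)}$.

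If $H=0$, the label is constant and this factor is at most $e^\gamma$. If $H\ge1$, the label contributes a further factor of at most $2/\pi_j\le2^{H+2-j}$. The total is at most $2^{H+3}\le e^\gamma$. ∎

## Appendix C. Proof of Theorem 2

Put $d'=d+(1+\gamma)\ln(2/r)$. We may assume $N'\ge C_1d'A$ and $N'\ge N_\bullet(r)$, with $C_1$ as large as needed.

**The profiles exist.** For $\rho\le s\le s_+$, we have $s^2m_0^2\le1/(2A)$, so $I_0(s)\ge\log_2(2s/\rho)/(2A)$. Since $2^k-k+1\ge2^{k-1}$, it follows that $\|\alpha_k\|_\gamma\ge2^{k/2}/(2\sqrt A)$. Inductively,
$$\Big\|\alpha_k-\sum_{l<k}a_l\Big\|_\gamma\ge\frac{2^{k/2}}{\sqrt A}\Big(\frac12-\frac1{8(\sqrt2-1)}\Big)\ge\frac{2^{k/2}}{8\sqrt A}.$$
Thus $\theta_k$ exists. The functions $\alpha_k$ increase with $k$, so the same induction gives $a_k\ge0$ and $\sum_{l\le k}a_l\le\alpha_k\le g$.

**Admissibility.** Local minimizers over $\mathcal W$ and local gradients both have sensitivity at most $2/D$. The Gaussian messages are therefore $(\min\mathcal E)$-private, and their laws do not depend on the budget.

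In Stage 2, a client reports at most once for each $k$, at radius at least $2^{2^k}\rho$. By Lemma 1, that report is $2^{-k}\epsilon_n$-private, so the composition is $\epsilon_n$-private. In Stage 3, a client reports once, with strength at most $\min\{\rho m(u),g_j\}$ and radius at least $\rho$. That report is also $\epsilon_n$-private. Lemma 2 gives secrecy in both stages.

**Stage 1.** Strong convexity puts every local minimizer within $\sqrt2\zeta$ of $w^*$. If $s_+<1$, the averaged noise has norm at most $6\sqrt{d'/N'}/m_0\le s_+/2$, except with probability $e^{-2d'}\le r^2$. The resulting distance to $w^*$ is at most $2\max\{\rho,s_+\}$. If $s_+=1$, this bound holds by the diameter of $\mathcal W$.

**Stage 2.** We have $\|a_k\|_\gamma^2\le H+1\le3d'$, so (4) gives $N'/(2^kM)\ge1$. Consequently
$$B_k\|a_k\|_\gamma^2\ge C_2d',\qquad C_2=C_1/(128M).$$
By (3), the nonnegative variables $\omega_n$ and $h_j^2$ are at most $2(H+1)/\|a_k\|_\gamma^2$ times their means. By Chernoff's inequality, their averages over a given batch lie between $1/2$ and $3/2$ times their means, except with probability $4e^{-cC_2d'/(H+1)}\le r^3$. These events involve only ranks and label coins, so reusing clients does not affect them.

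Condition on all inputs, ranks, label coins and earlier messages. Write $s_i=2^i\rho$. For a batch with the above averages, Lemma 1 makes the noise in the step sub-Gaussian with variance proxy at most $Cs_i^2/(C_2d')$. For large $C_2$, its norm is at most $s_i/4$, except with probability $e^{-3d'}\le r^3$. There are at most $M\log_2(1/r)$ steps, so all these events hold with probability at least $1-Cr^2$.

Suppose they hold and $\|w-w^*\|\le4s_i$. Then $\|\nabla F_n(w)\|\le6Ls_i$, so projection onto the unit ball is inactive. The step is a noisy gradient step on $B_k^{-1}\sum_n\omega_nF_n$. This function is $\frac12$-strongly convex and $2L$-smooth, and its gradient at $w^*$ has norm at most $3L\rho\le s_i/4$. Hence
$$\|w^+-w^*\|\le\Big(1-\frac1{4L}\Big)\|w-w^*\|+\frac{s_i}{4L}.$$
The distance stays at most $4s_i$. After $M$ steps it is at most $s_i+3e^{-2}s_i\le2s_i=4s_{i-1}$.

Stage 1 starts this induction, and the last scale has $2^i<24L$. The final distance is therefore at most $48L\rho$. If there is no scale to process, then $s_+<24L\rho$ and the same bound holds. Thus $w^*\in\mathcal B$ with probability at least $1-Cr^2$.

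**Stage 3.** Condition on the first two stages and suppose $w^*\in\mathcal B$. All local gradients on $\mathcal B$ then have norm at most $100L^2\rho$. The stochastic gradients are therefore unbiased for a 1-strongly convex function $\tilde F=\mathbb E[\omega_nF_n]$, where $\omega_n\ge0$ and $\mathbb E\omega_n=1$. Let $S^2$ bound their second moment.

By [19, Lemma 1], projected SGD with step size $1/t$ has expected squared distance at most $4S^2/N'$ from the minimizer $\tilde w$ of $\tilde F$ on $\mathcal B$. Strong convexity gives $\|\tilde w-w^*\|\le\|\nabla\tilde F(w^*)\|$. By smoothness,
$$\mathbb EF(\hat w)-F(w^*)\le C\big(S^2/N'+\|\nabla\tilde F(w^*)\|^2\big).\tag{10}$$
Since $\gamma\le d$, every report has conditional second moment at most $Cd+g_H^2\le Cd$. We now bound (10) under each rule.

- **Rule (a).** Here $\tilde F=F$ and $S^2\le C(\rho^2+d/m_0^2)\le C\rho^2(1+d/I(\rho))$.

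- **Rule (b).** By (3), $S^2\le C\rho^2d/I_0(\rho)\le C\rho^2d/I(\rho)$. In the independent model, $\tilde F=F$. Otherwise $\delta>1/2$, and $\|\nabla\tilde F(w^*)\|\le\sqrt{2L}\zeta\le Cr$.

- **Rule (c).** Here $\tilde F=\mathbb E[F_n\mid u<1-\delta]$. Since $\nabla F(w^*)=0$, we have $\|\nabla\tilde F(w^*)\|\le2\delta\sqrt{2L}\zeta\le Cr$. Labels still have law $\pi$, so
$$S^2\le Cd\sum_j\pi_j\big(\sigma_j^2+\rho^2/g_j^2\big).$$
The function $1/m$ is nonincreasing in $u'$. Comparing each tier with its predecessor gives
$$\sum_j\pi_j\sigma_j^2\le\frac{2^{-H}}{m(1-\delta)^2}+4\int_0^{1-\delta}\frac{du}{m(u)^2}\le16V(\delta).$$
Also $\sum_j\pi_j/g_j^2\le C/g_H^2\le C/I_0(\rho)\le C/I(\rho)$, where the last step holds because rule (a) does not apply.

In every case, (2) and $N'\ge N_\bullet(r)$ bound (10) by $Cr^2$. When $w^*\notin\mathcal B$, the excess loss is at most $2L$, and this event has probability at most $Cr^2$. This proves Theorem 2. ∎
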